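# Learning Diffusion Priors for Inverse Problems: Minimax Rates for Every Distribution of Forward Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model trained once on clean data is routinely used as the prior in many inverse problems. For a $\beta$-Hölder prior on $\mathbb R^d$, the available guarantee for this practice inherits the rate of density estimation, a squared error of order $n^{-2\beta/(2\beta+d)}$. We determine the minimax excess reconstruction error, up to logarithmic factors, for every distribution of underdetermined linear operators with Gaussian noise. One learned prior attains all of these rates at once. For $m$ noiseless measurements whose row spaces sweep out a cone of dimension $\kappa$, the rate is exactly $n^{-1+m/(2\beta+\kappa)}$. Gaussian measurement matrices have $\kappa=d$, so their rate *improves* with the dimension. Denoising score matching attains this rate, up to logarithms, when low noise levels are down-weighted. The phenomenon does not require a density: over priors of correlation dimension at least $s$, the minimax exponent for Gaussian matrices is $(s-m)_+/(s+m)$.

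## 1 Introduction

Diffusion models [13, 28] are a standard source of priors for inverse problems. A model is trained on clean signals $x_1,\dots,x_n\in\mathbb R^d$. Later, given a measurement $y=Hx+\varepsilon$ of a new signal, one reconstructs $x$ from its posterior under the learned prior [3, 14]. The same model serves for inpainting, super-resolution and compressed sensing. The operator $H$ is often drawn at random, long after training.

Fu, Yang, Wang and Chen [7] developed a statistical theory of conditional diffusion models and applied it to this problem. For a $\beta$-Hölder prior and $m<d$ measurements, their Section 5.2 bounds the error of the posterior mean by $n^{-\beta/(2\beta+d)}$, up to logarithms and a distribution shift coefficient. This rate does not depend on $m$, and it is very slow when $d$ is large. It is deduced from a total variation bound on the whole posterior. A reconstruction uses far less than the whole posterior, which leaves two questions open:

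> *How many training samples does a prior need to reconstruct almost as well as the true prior?*
>
> *How does the answer depend on the forward operators, and can one prior be optimal for all of them?*

We answer both questions in the model of [7]. The answer is governed by how often the operators resolve each frequency of the prior. A prior can be hard to learn for one operator, but it cannot be equally hard for many different ones. Our contributions are as follows.

- We bound the reconstruction error by the error of the prior, weighted frequency by frequency (Theorem 3.1). For Gaussian matrices, a score error at diffusion time $t\le1$ is discounted by the factor $t^{(d-m)/2}$ (Theorem 3.2).

- We give a formula for the minimax excess risk under every distribution of operators and noise, and one prior that attains it for all of them (Theorem 4.1). In the main noiseless cases the bounds match up to constants (Theorem 4.2). Reweighted score matching is nearly optimal for Gaussian matrices (Theorem 4.3).

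- We extend the guarantees to posterior marginals and nonlinear measurements (Propositions 5.1 and 5.2). We also find the minimax exponent for priors without a density, with an upper bound that is free of the ambient dimension (Theorem 5.3).

The table shows the rates for $m$ noiseless measurements, next to the earlier bound.

| Setting | Squared error | $\beta=1,\ d=100,\ m=25$ |
|---|---|---|
| Bound of [7], squared | $n^{-1+d/(2\beta+d)}$ | $n^{-0.02}$ |
| Minimax, fixed operator | $n^{-1+m/(2\beta+m)}$ | $n^{-0.07}$ |
| Minimax, Gaussian operator | $n^{-1+m/(2\beta+d)}$ | $n^{-0.75}$ |

These results are statistical. Our estimators optimize over nonparametric classes, and we make no claim about running time. Errors are averaged over $y$. Constants depend on $d$, except in the upper bound of Theorem 5.3.

### 1.1 Related Work

**Statistical theory of diffusion models.** Minimax rates for distribution estimation are known for unconditional models [8, 25] and conditional ones [7, 29]. Their exponents vanish as the dimension of the data grows. Oko, Akiyama and Suzuki [25] observed that low-noise score errors are discounted in Wasserstein distance. The discount in Theorem 3.2 has a different origin and grows with $d-m$.

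We do not use the inverse problem proposition of [7]. Its proof takes $y$, given the diffused signal $x_t$, to be Gaussian with mean $Hx_t/\alpha_t$. This treats the forward noise as independent of $x_t$; for a standard Gaussian prior the mean is in fact $\alpha_tHx_t$. Proposition 5.1 recovers the rate stated there for the posterior law, on average over $y$ and with our estimator.

**Inverse problems with learned priors.** Jalal et al. [14] prove recovery guarantees for posterior sampling that are robust to Wasserstein error in the prior. Jia et al. [15] explain the success of weak priors through posterior concentration under highly informative measurements. Other works study the computation of the posterior [10, 16]. We study the gap to the Bayes risk as a function of the training sample size, in a regime where the posterior does not concentrate.

**Projections and weak norms.** It is classical that almost every projection of a measure is more regular than the measure itself [18, 20, 26], and that the Radon transform is smoothing [23]. We borrow this mechanism. Related statistical phenomena are the near normality and near linearity of random projections [5, 12]. Our exponent for Gaussian matrices coincides with that of density estimation in the Sobolev norm of order $-(d-m)/2$ [19]. The general formula has the form of a hardest hyperrectangle [6], and our estimator minimizes a sliced kernel discrepancy in the spirit of [22]. That one estimator can be optimal for all operators is not automatic: Bickel and Ritov [2] showed that no minimax density estimator is efficient for all bounded linear functionals.

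### Paper Organization

Section 2 sets up the model. Section 3 relates the error of a prior to its reconstruction error. Section 4 contains the minimax results, and Section 5 their extensions. All proofs are in the appendices.

### Notation

Throughout, $n,d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_K$ for the centered ball of radius $K$, and $|S|$ for Lebesgue measure. The standard Gaussian density is $\gamma$, and $Z\sim\gamma$. The empirical measure of the training sample is $P_n$. Unless stated otherwise, the constants $C,c>0$ and those implicit in $\asymp$ depend only on the parameters $d,\beta,b,B,A,\kappa$ introduced below.

## 2 Preliminaries

**Diffusion process.** The forward Ornstein–Uhlenbeck process has marginals $x_t=\alpha_tx+\sigma_tZ$, with $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. Its transition density is $\phi_t$. If $x\sim P$, then $x_t$ has law $P_t$ and density $p_t$. We identify a diffusion prior with the law $Q$ whose scores $\nabla\log q_t$ drive its backward process. Its score error is
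$$I_t(P\|Q)=\mathbb E_{P_t}\|\nabla\log p_t-\nabla\log q_t\|^2.$$
We use the relative de Bruijn identity (see [27]):
$$\mathrm{KL}(P_t\|Q_t)=\frac12\int_t^\infty I_u(P\|Q)\,du,\qquad t>0.\tag{1}$$

**Hölder priors.** With $j=\lfloor\beta\rfloor$, set
$$\|f\|_{\mathcal H^\beta}=\max_{|k|\le j}\sup|\partial^kf|+\max_{|k|=j}\sup_{x\ne x'}\frac{|\partial^kf(x)-\partial^kf(x')|}{\|x-x'\|^{\beta-j}}.$$

**Assumption 2.1.** Fix $\beta>0$ and $0<b<1<B$. The prior $P$ belongs to the class $\mathcal P$ of laws with density $f_P\gamma$, where $f_P\ge b$ and $\|f_P\|_{\mathcal H^\beta}\le B$.

After rescaling $x$, this is the model of [7, Section 5.2]. It is in force everywhere except in Section 5.2 below.

**Inverse problems.** A problem is a pair $(H,\Gamma)$ with $\ker H\neq\{0\}$ and $\Gamma\succeq0$. The measurement is $y=Hx+\varepsilon$, with independent noise $\varepsilon\sim\mathsf N(0,\Gamma)$. An *ensemble* $\Pi$ is a probability distribution over problems.

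The Bayes reconstruction is $\eta_P=\mathbb E_P[x\mid y,H,\Gamma]$. A solver $\hat\eta$ is a function of $(y,H,\Gamma)$, and its excess risk is
$$\mathcal E_\Pi(\hat\eta;P)=\mathbb E\|\hat\eta-x\|^2-\mathbb E\|\eta_P-x\|^2=\mathbb E\|\hat\eta-\eta_P\|^2,$$
where $x\sim P$ and $(H,\Gamma)\sim\Pi$ are independent. The minimax risk is
$$R_n(\Pi)=\inf_{\hat\eta}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_\Pi(\hat\eta;P).$$
The infimum runs over all randomized solvers trained on $n$ samples from $P$, with knowledge of $\Pi$. This includes training on pairs $(x_i,y_i)$, since the $y_i$ can be simulated.

**Frequency coverage.** Under the prior $\gamma$, the posterior is $\mathsf N(\mu,\Lambda)$, where
$$\mu=H^\top(HH^\top+\Gamma)^+y,\qquad\Lambda=I-H^\top(HH^\top+\Gamma)^+H.$$
We have $\mathrm{Proj}_{\ker H}\preceq\Lambda\preceq I$, with equality on the left when $\Gamma=0$.

**Definition 2.2.** The *coverage* of a frequency $\omega\in\mathbb R^d$ is
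$$\nu(\omega)=\mathbb E_\Pi\exp(-\omega^\top\Lambda\omega).$$

Without noise, $\nu(\omega)$ is roughly the probability that the row space of $H$ passes within unit distance of $\omega$.

**Definition 2.3.** Suppose that $H$ has rank $m\ge1$ almost surely, and let $\Theta$ be a uniformly random unit vector in its row space. The ensemble has *sweep dimension* $\kappa\in[m,d]$ if, for some constant $A$:

- **(S1)** $\mathbb P(\|\Theta-u\|\le r)\le Ar^{\kappa-1}$ for all $u$ and all $r>0$;
- **(S2)** for each $r\le1$, the support of $\Theta$ is covered by $Ar^{1-\kappa}$ balls of radius $r$.

A fixed operator has $\kappa=m$, and so does a finite family of masks. A matrix with independent standard Gaussian entries has $\kappa=d$. So does a fixed matrix plus an arbitrarily small Gaussian perturbation, because its density is at most a constant times that of a centered Gaussian matrix. For $m=1$, fractal sets of directions give every real $\kappa\in[1,d]$.

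## 3 From Prior Error to Reconstruction Error

### 3.1 Stability of the Posterior Mean

For $a\in\mathbb R^d$, let $w_a(x)=e^{a\cdot x-\|a\|^2}$, so that $\int w_a^2\gamma=1$. We compare two priors through their localized Fourier coefficients:
$$W(a,\omega)=\Big|\int w_a(x)e^{i\omega\cdot x}\,(Q-P)(dx)\Big|^2.$$

**Theorem 3.1.** For all $P,Q\in\mathcal P$ and every ensemble $\Pi$,
$$\mathcal E_\Pi(\eta_Q;P)\le C\iint W(a,\omega)\,\nu(\omega/\sqrt2)\,d\omega\,da.$$

In terms of scores, the same argument gives the following bound.

**Theorem 3.2.** If (S1) holds with $\kappa>m$, then for all $P,Q\in\mathcal P$ and any noise,
$$\mathcal E_\Pi(\eta_Q;P)\le C\int_0^\infty\min(t,1)^{(\kappa-m)/2}\,I_t(P\|Q)\,dt.$$

Both theorems are proved in Appendix A.

**Weak priors can reconstruct well.** The divergence $\mathrm{KL}(P\|Q)$ weights all noise levels equally, and low noise levels are the hardest to learn. Random undersampling suppresses exactly those levels. A model can therefore be a poor generator and still be a good prior.

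**Unweighted score error is not enough.** Take $f_P=1$ and $f_Q=1+\epsilon\sin x_1$. Then $\int_0^\infty I_t\,dt\asymp\epsilon^2$. For Gaussian matrices without noise, formula (5) in Appendix A shows that the excess risk is also of order $\epsilon^2$. Hence the unweighted score guarantee of [7] cannot by itself give a faster rate.

### 3.2 Proof Overview and the Origin of the Fast Rate

To first order, the posterior mean depends linearly on the prior. This linear map has orthogonal images on the Hermite basis aligned with $\Lambda$. That basis changes with the operator, so we use the Bargmann transform [1] to express every such bound through the single function $W$. We can then average over $\Pi$.

For the rate, consider frequencies of length about $K$, grouped into unit cells. Each operator resolves about $K^m$ cells, and each coefficient can be estimated with variance $1/n$. The variance term is thus $K^m/n$.

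Smoothness limits the total energy beyond frequency $K$ to $K^{-2\beta}$. Against a fixed operator, the prior can place all of this energy on the resolved cells. An ensemble of sweep dimension $\kappa$ resolves any given cell with probability at most about $K^{m-\kappa}$. The squared bias therefore drops to $K^{-2\beta+m-\kappa}$. The two terms balance at $K=n^{1/(2\beta+\kappa)}$.

## 4 From Stability to Minimax Rates: Statistical Results

### 4.1 One Prior for All Operators

For a signed measure $\zeta$, define
$$M_a(\zeta)=\sup_{v\in\mathbb R^d}\iint w_a(x)w_a(x')\,e^{-(v\cdot(x-x'))^2/2}\,\zeta(dx)\zeta(dx'),\qquad\mathcal D(\zeta)=\int\frac{M_a(\zeta)\,da}{(1+\|a\|)^{d+1}}.$$
Our estimator is
$$\hat Q\in\operatorname*{argmin}_{Q\in\mathcal P}\ \mathcal D(Q-P_n).\tag{2}$$
Here and in (4), any measurable choice within $1/n$ of the infimum will do; this only changes constants.

To interpret (2), take $v=u/\sqrt{2t}$ with $\|u\|=1$. The double integral is then $\sqrt{4\pi t}$ times the squared $L^2$ norm of the projection of $w_a\zeta$ on $u$, convolved with $\mathsf N(0,t)$. So $\hat Q$ matches the data on all diffused one-dimensional marginals. The program is convex, has no bandwidth, and does not involve the operators.

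The rate is described by the functional
$$r_n(\Pi)=\frac1n\sup\Big\{\int_S\nu(\omega)\,d\omega:\ K\ge1,\ S\subset\mathbb B_K,\ |S|\le nK^{-2\beta}\Big\}.\tag{3}$$
The constraint says that a $\beta$-smooth prior can have coefficients at the noise level $n^{-1/2}$ throughout $S$.

**Theorem 4.1.** For every ensemble $\Pi$,
$$R_n(\Pi)\ge c\,r_n(\Pi).$$
Conversely, for each $P\in\mathcal P$ there is a random variable $Y_n$, with $\mathbb EY_n\le C$, such that simultaneously for all ensembles $\Pi$,
$$\mathcal E_\Pi(\eta_{\hat Q};P)\le CY_n(\log n)^{(d+3)/2}\,r_n(\Pi).$$

The proof occupies Appendices B.1 and B.2. The constants do not depend on $\Pi$. The upper bound holds even if the operators are chosen after looking at the trained prior.

### 4.2 Exact Rates

**Theorem 4.2.** Let $H$ have rank $m$ almost surely, where $1\le m<d$.

1. Under (S1), for any noise, $\mathcal E_\Pi(\eta_{\hat Q};P)\le CY_n\,n^{-1+m/(2\beta+\kappa)}$.
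2. Under (S1) and (S2), without noise,
$$R_n(\Pi)\asymp n^{-1+m/(2\beta+\kappa)}.$$
3. Under (S1) and (S2), if $H$ has orthonormal rows and $\Gamma=\sigma^2I$ with $0\le\sigma\le1$, then
$$r_n(\Pi)\asymp n^{-1}\min\{n^{1/(2\beta+\kappa)},\,1/\sigma\}^m.$$

See Appendix B.3 for the proof.

**Dependence on the dimension.** For Gaussian matrices the exponent $1-m/(2\beta+d)$ increases with $d$ and exceeds $1-m/d$. With fourfold undersampling, the excess risk decays faster than $n^{-3/4}$ in every dimension and for every smoothness.

**Typical operators.** Fix a prior. By Markov's inequality, all operators outside a set of Gaussian measure $\delta$ enjoy the fast rate, up to a factor $1/\delta$. The slower rate for a fixed operator is caused by priors aligned with that operator.

**Partly random operators.** Formula (3) also covers ensembles that have no sweep dimension. Suppose that $H$ has $\ell$ fixed independent rows and $m-\ell$ Gaussian rows, with $1\le\ell<m$ and no noise. Then (Appendix B.3)
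$$r_n(\Pi)\asymp n^{-1+\ell/(2\beta+\ell)}+n^{-1+m/(2\beta+d)}.$$
The fixed rows are the bottleneck for rough priors, and the random rows for smooth ones.

### 4.3 Denoising Score Matching

For random operators, it suffices to reweight the usual training objective. Let $t_0=n^{-2/(2\beta+d)}$ and
$$\tilde Q\in\operatorname*{argmin}_{Q\in\mathcal P}\int_{t_0}^\infty\min(t,1)^{(d-1)/2}\,\frac1n\sum_{i=1}^n\mathbb E_{x'\sim\phi_t(\cdot|x_i)}\big\|\nabla\log q_t(x')-\nabla\log\phi_t(x'|x_i)\big\|^2dt.\tag{4}$$

**Theorem 4.3.** For every $1\le m<d$, every ensemble of rank $m$ that satisfies (S1) with $\kappa=d$, and any noise,
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_\Pi(\eta_{\tilde Q};P)\le C(\log n)^{d/2}\,n^{-1+m/(2\beta+d)}.$$

Appendix B.4 contains the proof. It uses the fact that the fitted scores at different times belong to one distribution $Q$.

## 5 Further Applications: Posterior Sampling and Priors without a Density

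### 5.1 Posterior Sampling and Nonlinear Measurements

Uncertainty is usually reported for a few features of the signal. Their posterior is also learned faster than the prior.

**Proposition 5.1.** Let $H$ have rank at most $m<d$, and let $L\in\mathbb R^{\ell\times d}$. Then
$$\mathbb E_y\,\mathrm{TV}\big(\hat Q(Lx\in\cdot\mid y),\,P(Lx\in\cdot\mid y)\big)\le C\sqrt{Y_n}\;n^{-\beta/(2\beta+\min(d,m+\ell))}.$$
For $L=I$, the rate $n^{-\beta/(2\beta+d)}$ is minimax optimal under every ensemble.

Thus the rate of [7] is the right one for the full posterior, even with random operators. The next result covers phase retrieval, quantized measurements and Poisson noise.

**Proposition 5.2.** Suppose that $H$ has rank $m$ and satisfies (S1). Let the observation $y'$ be drawn from any known Markov kernel given $(H,Hx)$. Then the posterior mean under $\hat Q$ has excess risk at most $CY_n(\log n)\,n^{-1+m/(2\beta+\kappa)}$.

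Both propositions are proved in Appendix C.1.

### 5.2 Priors without a Density

We now drop Assumption 2.1. Let $\mathcal C(s,A)$ be the class of laws on the unit ball of $\mathbb R^d$ for which two independent samples satisfy
$$\mathbb P(\|x-x'\|\le r)\le Ar^s\qquad\text{for all }r>0.$$
This is a lower bound on the correlation dimension. It allows laws on manifolds and on fractals.

**Theorem 5.3.** Let $y=Hx$, where $H\in\mathbb R^{m\times d}$ has independent standard Gaussian entries and $m<d$. Let $R_n^s$ be the minimax excess risk over $\mathcal C(s,A)$.

1. If $s>m$, then $R_n^s\le C(\log n)^{2+s/4}\,n^{-(s-m)/(s+m)}$, where $C$ depends only on $m,s,A$.
2. If $0<s<d$ and $A\ge A_0(d,s)$, then $R_n^s\ge c\,n^{-(s-m)_+/(s+m)}$, where $c$ depends only on $d$ and $s$.

The proof is in Appendix C.2. Here the solver in the upper bound is fitted separately for each $H$.

**Role of the intrinsic dimension.** Guarantees for generation need an upper bound on the dimension of the data. Here a lower bound is what helps. It gives uniform consistency exactly when $s>m$, and the exponent tends to the parametric value $1$ as $s$ grows.

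## 6 Conclusion

For Hölder priors, the sample complexity of solving linear inverse problems is determined by the frequency coverage of the operators, and one prior is optimal for all of them. With random operators, reconstruction is polynomially easier than generation, and its exponent improves with the dimension. It remains open whether efficiently trained score networks attain these rates.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Fix a problem and put $\Delta=f_Q-f_P$. We write $\mathbb E_\gamma$ and $\|\cdot\|_\gamma$ for the expectation and the $L^2$ norm when $x\sim\gamma$. Define
$$Tg(\mu)=\mathbb E\,g(\mu+\Lambda^{1/2}Z),\qquad Dg(\mu)=\mathbb E\big[\Lambda^{1/2}Z\,g(\mu+\Lambda^{1/2}Z)\big].$$
Both maps are bounded on $L^2(\gamma)$. For smooth $g$, Gaussian integration by parts gives $Dg=\Lambda\,T\nabla g$.

By Bayes' rule, the law of $y$ under $P$ has density $Tf_P\in[b,B]$ with respect to its law under $\gamma$. Moreover,
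$$\eta_P=\mu+\frac{Df_P}{Tf_P},\qquad\eta_Q-\eta_P=\frac{D\Delta+(\mu-\eta_P)\,T\Delta}{Tf_Q}.\tag{5}$$
Since $\|Df_P\|\le B$, we have $\|\mu-\eta_P\|\le B/b$. Therefore
$$\mathbb E_P\|\eta_Q-\eta_P\|^2\le C\big(\|T\Delta\|_\gamma^2+\|D\Delta\|_\gamma^2\big).\tag{6}$$
The theorem follows from the next lemma by dropping the term $a^\top\Lambda a$ and averaging over $\Pi$.

**Lemma A.1.** For every $0\preceq\Lambda\preceq I$,
$$\|T\Delta\|_\gamma^2+\|D\Delta\|_\gamma^2\le C\iint W(a,\omega)\,e^{-(a^\top\Lambda a+\omega^\top\Lambda\omega)/2}\,d\omega\,da.$$

*Proof.* Rotate coordinates so that $\Lambda=\mathrm{diag}(\lambda_i)$. Expand $\Delta=\sum_k\Delta_kh_k$ in the orthonormal Hermite basis (see [17]). For $z=a+i\omega\in\mathbb C^d$, the generating function of this basis gives
$$F(z):=\int e^{z\cdot x-z\cdot z/2}\Delta(x)\gamma(x)\,dx=\sum_k\Delta_k\frac{z^k}{\sqrt{k!}},\qquad W(a,\omega)=|F(z)|^2e^{-\|z\|^2}.$$
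Integrating in polar coordinates in each $z_i$, we obtain, for any $\tau_i\ge0$,
$$\pi^{-d}\iint W\,e^{-\sum_i\tau_i|z_i|^2}=\sum_k\Delta_k^2\prod_i(1+\tau_i)^{-k_i-1}.\tag{7}$$

By Mehler's formula, the functions $Th_k$ are orthogonal, with squared norms $\prod_i(1-\lambda_i)^{k_i}$. Also $D_ih_k=\lambda_i\sqrt{k_i}\,Th_{k-e_i}$. With $q_k=\sum_i\lambda_ik_i$, it follows that
$$\|T\Delta\|_\gamma^2+\|D\Delta\|_\gamma^2\le\sum_k\Delta_k^2(1+eq_k)e^{-q_k}\le3\sum_k\Delta_k^2e^{-q_k/2}.$$
Finally, $e^{-\lambda_i/2}\le(1+\lambda_i/2)^{-1}$, so (7) with $\tau_i=\lambda_i/2$ gives the claim. ∎

### A.2 Two Supporting Lemmas

**Lemma A.2 (Smoothness).** For $P,Q\in\mathcal P$ and $K\ge0$,
$$\int_{\|\omega\|\ge K}W(a,\omega)\,d\omega\le Ce^{-\|a\|^2}(1+K)^{-2\beta}.$$

*Proof.* We have $W(a,\omega)=e^{-\|a\|^2}|\hat g(\omega)|^2$, where $g=\Delta\,\gamma(\cdot-a)$. Since $\|g\|_{L^2}\le C$, Plancherel's theorem settles the case $K\le1$.

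Let $K\ge1$. For $|k|=\lfloor\beta\rfloor$ and $\|h\|\le1$, the Leibniz rule gives
$$\|\partial^kg(\cdot+h)-\partial^kg\|_{L^2}\le C\|h\|^{\beta-\lfloor\beta\rfloor},$$
uniformly in $a$. Square this, apply Plancherel, sum over $k$, and average over $h\in\mathbb B_{1/K}$. The claim follows because the average of $|e^{i\omega\cdot h}-1|^2$ is at least $c$ when $\|\omega\|\ge K$. ∎

**Lemma A.3 (Coverage).** If $H$ has rank at most $m$, then $\int_{\mathbb B_K}\nu\le CK^m$ for all $K>0$. If the rank is $m$ and (S1) holds, then $\nu(\omega)\le C(1+\|\omega\|)^{m-\kappa}$.

*Proof.* Let $E$ be the row space of $H$, so that $\omega^\top\Lambda\omega\ge\mathrm{dist}(\omega,E)^2$. The integral of $e^{-\mathrm{dist}(\omega,E)^2}$ over $\mathbb B_K$ is at most $C\min(K^{\dim E},K^d)\le CK^m$.

Now let $u=\omega/\|\omega\|$ and $X=\mathrm{dist}(u,E)$. If $X\le r\le1$, then $E$ contains a unit vector within distance $2r$ of $u$. Hence $\mathbb P(\|\Theta-u\|\le3r\mid H)\ge cr^{m-1}$ on this event. By (S1), $\mathbb P(X\le r)\le Cr^{\kappa-m}$ for all $r>0$. Thus
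$$\nu(\omega)\le\int_0^\infty e^{-t}\,\mathbb P\big(X\le\sqrt t/\|\omega\|\big)\,dt\le C\|\omega\|^{m-\kappa}.$$
Combine this with $\nu\le1$. ∎

### A.3 Proof of Theorem 3.2

Let $\theta=(\kappa-m)/2$ and $z=a+i\omega$. By Lemma A.3,
$$\mathbb E_\Pi e^{-(a^\top\Lambda a+\omega^\top\Lambda\omega)/2}\le\min\{\nu(a/\sqrt2),\nu(\omega/\sqrt2)\}\le C(1+\|z\|)^{-2\theta}\le C\int_0^1t^{\theta-1}e^{-(e^t-1)\|z\|^2}dt.$$
For the last step, restrict the integral to $t\le(1+\|z\|)^{-2}$.

Let $U_t$ be the Ornstein–Uhlenbeck semigroup. Then $q_t-p_t=\gamma\,U_t\Delta$ and $\|U_t\Delta\|_\gamma^2=\sum_k\Delta_k^2e^{-t|k|}$. Combining (6), Lemma A.1 and (7) gives
$$\mathcal E_\Pi(\eta_Q;P)\le C\int_0^1t^{\theta-1}\|U_t\Delta\|_\gamma^2\,dt.\tag{8}$$
Since $p_t,q_t\le B\gamma$,
$$\|U_t\Delta\|_\gamma^2\le4B\int(\sqrt{p_t}-\sqrt{q_t})^2\le4B\,\mathrm{KL}(P_t\|Q_t).\tag{9}$$
Insert (1) and exchange the order of integration. ∎

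## B Proofs for Section 4

Write $r_n=r_n(\Pi)$ and $\bar\nu(\omega)=\nu(\omega/\sqrt2)$. Taking $K=1$ in (3) shows that $r_n\ge c/n$.

Consider functions $0\le\rho\le1/n$ on $\mathbb B_K$ with $\int\rho\le K^{-2\beta}$. Among these, $\int\rho\nu$ is maximized by some $n^{-1}\mathbf 1_S$, so it is at most $r_n$. Rescaling $\omega$ and dividing by a constant gives, for all $K,C_0\ge1$,
$$0\le\rho\le\frac{C_0}n\mathbf 1_{\mathbb B_{C_0K}},\quad\int\rho\le C_0K^{-2\beta}\quad\Longrightarrow\quad\int\rho\,\bar\nu\le C(C_0)\,r_n.\tag{10}$$

### B.1 Upper Bound in Theorem 4.1

**Lemma B.1.** $\mathbb E\,\mathcal D(P_n-P)\le C/n$.

*Proof.* We follow the argument of Nolan and Pollard [24]. Fix $a$, and put
$$k_v(z)=e^{-(v\cdot z)^2/2},\qquad w_i=w_a(x_i),\qquad V=\sum_iw_i^2.$$
The kernel $k_v$ is positive definite, so $M_a$ is a supremum of squared seminorms. Symmetrization with independent signs $\epsilon_i$ gives
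$$\mathbb E\,M_a(P_n-P)\le\frac4{n^2}\,\mathbb E\Big[V+\sup_v|X_v|\Big],\qquad X_v=\sum_{i\ne j}\epsilon_i\epsilon_jw_iw_j\,k_v(x_i-x_j).$$

Condition on the sample. Let $\varrho$ be the probability measure with mass $w_i^2w_j^2/V^2$ at $x_i-x_j$. Hypercontractivity for Rademacher chaos of order two gives
$$\|X_v\|_{\psi_1}\le CV,\qquad\|X_v-X_{v'}\|_{\psi_1}\le CV\|k_v-k_{v'}\|_{L^2(\varrho)}.$$
Each $k_v$ is a fixed monotone function of a quadratic polynomial. So $\{k_v\}$ is a VC-subgraph class bounded by one, and its $L^2(\varrho)$ covering numbers are at most $(C/\epsilon)^C$ [30, Section 2.6]. Chaining [30, Corollary 2.2.5] yields $\mathbb E_\epsilon\sup_v|X_v|\le CV$.

Finally, $\mathbb EV\le nB$ for every $a$. Integrate over $a$. ∎

Since $\sqrt{\mathcal D}$ is a seminorm and $P\in\mathcal P$, the minimizer satisfies $\mathcal D(\hat Q-P)\le4\mathcal D(P_n-P)$. We set
$$Y_n=1+n\mathcal D(\hat Q-P),$$
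so that $\mathbb EY_n\le C$. In the rest of this subsection and in Appendix B.3, $W$ and $M_a$ refer to $\hat Q-P$.

**Lemma B.2.** If $g\ge0$ is nonincreasing along each ray from the origin, then
$$\int W(a,\omega)g(\omega)\,d\omega\le CM_a\int g.$$

*Proof.* The double integral in the definition of $M_a$ equals $\mathbb E\,W(a,\xi v)$, where $\xi\sim\mathsf N(0,1)$. Taking $v=Ku$ with $\|u\|=1$ gives $\int_0^KW(a,ru)\,dr\le CKM_a$. Hence, for every $K>0$,
$$\int_0^KW(a,ru)\,r^{d-1}dr\le CM_a\int_0^Kr^{d-1}dr.$$
On each ray, $g$ is a mixture of indicators of initial segments. Integrate in polar coordinates. ∎

The coverage is nonincreasing along rays. This is why matching one-dimensional marginals is enough for operators of any rank.

*Proof of the upper bound.* Fix $K=2^j$ with $j\ge0$. Let $S\subset\mathbb B_K$ maximize $\int_S\bar\nu$ among sets of volume $\min(|\mathbb B_K|,nK^{-2\beta})$. There is a level $\lambda\ge0$ with $\bar\nu\ge\lambda$ on $S$ and $\bar\nu\le\lambda$ on $\mathbb B_K\setminus S$. We take $\lambda=0$ if $S=\mathbb B_K$. By (10),
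$$\lambda K^{-2\beta}\le Cr_n,\qquad\int_{\mathbb B_K}(\bar\nu-\lambda)_+\le Cnr_n.$$

Let $A_j=\mathbb B_K\setminus\mathbb B_{K/2}$ for $j\ge1$, and $A_0=\mathbb B_1$. Lemmas A.2 and B.2 give
$$\int_{A_j}W\bar\nu\,d\omega\le\lambda\int_{A_j}W\,d\omega+\int_{\mathbb B_K}W(\bar\nu-\lambda)_+\,d\omega\le C(1+nM_a)\,r_n.$$

By Lemma A.2, the regions $\|\omega\|\ge n^{1/(2\beta)}$ and $\|a\|^2\ge2\log n$ contribute at most $C/n\le Cr_n$ to $\iint W\bar\nu$. The remaining region meets $O(\log n)$ shells, and
$$\int_{\|a\|^2\le2\log n}(1+nM_a)\,da\le C(\log n)^{(d+1)/2}Y_n.$$
Theorem 3.1 completes the proof. ∎

### B.2 Lower Bound in Theorem 4.1

We place a Gaussian random field on a nearly optimal frequency set. Passing it through a sine makes it bounded without a logarithmic loss, which serves the same purpose as the construction in [4].

**Step 1 (A spectrum).** Choose $K$ and $S$ in (3) with $\int_S\nu\ge nr_n/2$. Let $\rho$ be the density of $\pm(\omega/\sqrt2+v)$, where the sign, $\omega\in S$ and $v\in\mathbb B_1$ are independent and uniform. Then $\rho$ is even, is supported in $\mathbb B_{2K}$, and is at most $2^{d/2}/|S|$.

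Define
$$\tilde\nu(\omega)=\mathbb E_\Pi\big[\|\Lambda\omega\|^2e^{-\omega^\top\Lambda\omega}\big].$$
Since $\|\Lambda\omega\|^2\le\omega^\top\Lambda\omega$ and $qe^{-q}\le e^{-q/2}$, we have $\tilde\nu\le\bar\nu$.

For a bound in the other direction, take a unit vector $u\in\ker H$, so that $\Lambda u=u$. For $\omega'=\omega/\sqrt2+v$,
$$\|\Lambda\omega'\|^2e^{-\omega'^\top\Lambda\omega'}\ge(u\cdot\omega')^2\,e^{-2}e^{-\omega^\top\Lambda\omega},\qquad\mathbb E_v(u\cdot\omega')^2\ge c.$$
Therefore
$$\int\tilde\nu\rho\ge\frac c{|S|}\int_S\nu\ge\frac{c\,nr_n}{|S|}.\tag{11}$$

**Step 2 (A random prior).** Let $G$ be a centered stationary Gaussian field with continuous paths and covariance $\chi(h)=\int e^{i\omega\cdot h}\rho(\omega)\,d\omega$. Fix an even Schwartz function $\varphi$ with $\mathbf 1_{\mathbb B_2}\le\hat\varphi\le\mathbf 1_{\mathbb B_3}$, and let $\varphi_K=K^d\varphi(K\,\cdot)$. For a small constant $\epsilon$, set
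$$\delta=\epsilon\sqrt{|S|/n}\le\epsilon K^{-\beta},\qquad g=\delta\,\varphi_K*\sin G,\qquad f_P=\frac{1+g}{\int(1+g)\gamma}.$$
For $|k|\le\lfloor\beta\rfloor+1$ we have $\sup|\partial^kg|\le C\delta K^{|k|}$. Thus $\|g\|_{\mathcal H^\beta}\le C\epsilon$, and $P\in\mathcal P$ for every realization once $\epsilon$ is small.

By (5), $\eta_P-\mu=Dg/(1+Tg)$. Hence
$$\|\eta_P-\mu-Dg\|\le C\epsilon\|Dg\|.\tag{12}$$

The field $\sin G$ has covariance $e^{-1}\sinh\chi$. Its spectral density $e^{-1}\sum_{j\text{ odd}}\rho^{*j}/j!$ is at most $\sup\rho$ and has mass at most one. So the spectral density of $g$ is supported in $\mathbb B_{3K}$, is at most $C\epsilon^2/n$, and has mass at most $\epsilon^2K^{-2\beta}$. The map $D$ is the Fourier multiplier $i\Lambda\omega\,e^{-\omega^\top\Lambda\omega/2}$. By stationarity, $\tilde\nu\le\bar\nu$ and (10),
$$\mathbb E_G\mathbb E_\Pi\mathbb E_\gamma\|Dg\|^2\le C\epsilon^2r_n.\tag{13}$$

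**Step 3 (The linear term cannot be estimated).** Fix the problem, the value of $y$, and a coordinate $i$. Then
$$\ell:=D_ig(\mu)=\delta\,(k*\sin G)(\mu)$$
for a Schwartz function $k$. Because $\hat\varphi_K=1$ on the support of $\rho$, the variable $(k*G)(\mu)$ has variance
$$\varsigma_i^2=\int(\Lambda\omega)_i^2\,e^{-\omega^\top\Lambda\omega}\rho(\omega)\,d\omega.$$

Suppose that $\varsigma_i>0$. Put $\xi=(k*G)(\mu)/\varsigma_i$ and $h(x)=\mathbb E[\xi G(x)]$. Then $G=\xi h+G^\perp$, where $G^\perp$ is independent of $\xi\sim\mathsf N(0,1)$. We have $|h|\le1$ and $(k*h)(\mu)=\varsigma_i$. By Plancherel,
$$\|h\|_{L^2}^2=(2\pi)^d\varsigma_i^{-2}\int|\hat k|^2\rho^2\le C/|S|.$$

Differentiate in $\xi$ with $G^\perp$ fixed. Since $\mathbb E\cos G(x)=e^{-1/2}$,
$$\mathbb E\,\partial_\xi\ell=\delta\,\mathbb E\big[(k*(h\cos G))(\mu)\big]=\delta e^{-1/2}\varsigma_i.$$
The Fisher information about $\xi$ in one training sample is
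$$J=\mathrm{Var}_P\Big(\frac{\partial_\xi g}{1+g}\Big)\le C\delta^2\|\varphi_K*(h\cos G)\|_{L^2}^2\le C\epsilon^2/n.$$

We now apply the van Trees argument [9]. For any statistic $\hat\ell$ with finite risk, integration by parts in $\xi$ gives
$$\mathbb E\Big[(\hat\ell-\ell)\Big(-\xi+\sum_{j=1}^n\partial_\xi\log f_P(x_j)\Big)\Big]=\mathbb E\,\partial_\xi\ell.$$
The second factor has second moment $1+n\mathbb EJ$, which is at most $2$ for small $\epsilon$. By Cauchy–Schwarz,
$$\mathbb E(\hat\ell-\ell)^2\ge\frac{\delta^2\varsigma_i^2}{2e}.$$
This also holds trivially when $\varsigma_i=0$.

**Step 4 (Conclusion).** Take $\hat\ell=\hat\eta_i-\mu_i$ and sum over $i$. Average over $\Pi$ and over the law of $y$ under $\gamma$. By (11),
$$\mathbb E\|\hat\eta-\mu-Dg\|^2\ge c\epsilon^2r_n.$$
Together with (12) and (13), this gives
$$\mathbb E\|\hat\eta-\eta_P\|^2\ge(c\epsilon^2/2-C\epsilon^4)\,r_n.$$
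Choose $\epsilon$ small. The law of $y$ under $P$ is at least $b$ times its law under $\gamma$, so the Bayes risk is at least $cr_n$. ∎

### B.3 Proof of Theorem 4.2

Let $K_*=n^{1/(2\beta+\kappa)}$.

*Part 1.* For each $a$, split the frequencies at $K_a=K_*(1+\|a\|)^{-(d+1)/m}$. Lemmas A.2, A.3 and B.2 give
$$\int W(a,\omega)\bar\nu(\omega)\,d\omega\le CM_aK_a^m+Ce^{-\|a\|^2}K_a^{-(2\beta+\kappa-m)}.$$
Integrating over $a$ yields
$$\iint W\bar\nu\le CK_*^m\,\mathcal D(\hat Q-P)+CK_*^m/n\le CY_n\,n^{-1+m/(2\beta+\kappa)}.\tag{14}$$
Now apply Theorem 3.1.

*Part 3.* Here $\Lambda=\mathrm{Proj}_{\ker H}+\frac{\sigma^2}{1+\sigma^2}H^\top H$, so $\int\nu\le C\sigma^{-m}$. Consider $K$ and $S$ as in (3), and use Lemma A.3. If $K\le K_*$, then $\int_S\nu\le CK_*^m$. If $K>K_*$, then
$$\int_S\nu\le CK_*^m+CK_*^{m-\kappa}\,nK_*^{-2\beta}\le CK_*^m.$$
This proves the upper bound on $r_n$.

For the lower bound, let $K=\min(K_*,1/\sigma)$. Let $S$ be the set of points of $\mathbb B_K$ within unit distance of the cone over the support of $\Theta$. By (S2), $S$ is covered by $CK^{\kappa-1}$ tubes of bounded radius and length $CK$. Hence $|S|\le CK^\kappa\le CnK^{-2\beta}$.

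The row space lies in this cone almost surely, and $\sigma K\le1$. Therefore $\int_S\nu\ge cK^m$. A subset of $S$ of admissible volume retains a constant fraction of this integral.

*Part 2.* Without noise only the row space matters. Combine part 1, part 3 with $\sigma=0$, and the lower bound of Theorem 4.1. ∎

*Partly random operators.* Let $\omega_\perp\in\mathbb R^{d-\ell}$ be the component of $\omega$ orthogonal to the fixed rows. In that space the Gaussian rows span a uniformly random subspace of codimension $d-m$. Hence $\nu(\omega)\asymp(1+\|\omega_\perp\|)^{m-d}$.

Up to constants, the best set in (3) is then $\mathbb B_K\cap\{\|\omega_\perp\|\le R\}$, where $K^\ell R^{d-\ell}=nK^{-2\beta}$. Its coverage is of order $K^m$ if $R\ge K$, of order $K^\ell R^{m-\ell}$ if $1\le R\le K$, and of order $nK^{-2\beta}$ if $R\le1$. Each expression is a power of $K$, so the maximum occurs at $R=K$ or at $R=1$. These two cases give the two stated terms.

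### B.4 Proof of Theorem 4.3

Let $\theta_1=(d-1)/2$. Define the measure
$$\varpi=t_0^{\theta_1}\delta_{t_0}+\theta_1t^{\theta_1-1}\mathbf 1_{[t_0,1]}\,dt,$$
so that the weight in (4) is $\varpi([t_0,t])$. Let $P_{n,t}$ be the diffused empirical measure. By Vincent's identity [31] and (1), the objective in (4) equals $2\int\mathrm{KL}(P_{n,t}\|Q_t)\,d\varpi$ plus a constant.

Put $\Delta=f_{\tilde Q}-f_P$. Use the first inequality in (9), the triangle inequality for the Hellinger distance, and the optimality of $\tilde Q$. This gives
$$X:=\int\|U_t\Delta\|_\gamma^2\,d\varpi\le C\int\mathrm{KL}(P_{n,t}\|P_t)\,d\varpi.$$

To bound the right side, use the symmetry of the samples and apply Jensen's inequality to $x_2,\dots,x_n$. Since $b\gamma\le p_t\le B\gamma$,
$$\mathbb E\,\mathrm{KL}(P_{n,t}\|P_t)\le\mathbb E\log\Big(1+\frac{\phi_t(x_t|x)}{np_t(x_t)}\Big)\le B\int\gamma(x)\log\Big(1+\frac{e^{\|x\|^2/2}}{nb\sigma_t^d}\Big)dx.$$
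On $\{\|x\|^2\le8\log n\}$ use $\log(1+u)\le u$. Elsewhere use $\log(1+ue^v)\le u+v$ for $u,v\ge0$. For $t\le1$ the result is at most $C(\log n)^{d/2}t^{-d/2}/n$. Hence
$$\mathbb EX\le C(\log n)^{d/2}\,t_0^{-1/2}/n.$$

Next, split $\|\Delta\|_\gamma^2=\pi^{-d}\iint W$ at $\|z\|^2=1/t_0$. By (7) and Lemma A.2,
$$\|\Delta\|_\gamma^2\le C\|U_{t_0}\Delta\|_\gamma^2+Ct_0^\beta.$$
Apply (8) with $\theta=(d-m)/2\le\theta_1$, and split its integral at $t_0$. We obtain
$$\mathcal E_\Pi(\eta_{\tilde Q};P)\le Ct_0^{\theta-\theta_1}X+Ct_0^{\theta+\beta}.$$
Both $t_0^{\theta-\theta_1-1/2}/n$ and $t_0^{\theta+\beta}$ equal $n^{-1+m/(2\beta+d)}$. ∎

## C Proofs for Section 5

### C.1 Proofs of Propositions 5.1 and 5.2

Put $\Delta=f_{\hat Q}-f_P$.

*Proof of Proposition 5.1.* The pair $(y,Lx)$ is a linear Gaussian observation of rank at most $j=\min(d,m+\ell)$. Let $T$ be its averaging map. Lemma A.1 and the derivation of (14) do not require a nontrivial kernel. Apply them with $j$ in place of both $m$ and $\kappa$, for which the pointwise bound $\nu\le1$ suffices. This gives
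$$\|T\Delta\|_\gamma^2\le CY_n\,n^{-2\beta/(2\beta+j)}.$$
The laws of $(y,Lx)$ under $P$ and $\hat Q$ are within $\frac12\|T\Delta\|_\gamma$ in total variation. The average distance between the conditional laws given $y$ is at most twice this amount.

For optimality, suppose that an estimator of the full posterior has average error $\epsilon_n$. Integrate it against $\Pi$ and the law of $y$ under $\hat Q$. By the bound above, applied to $y$ alone, this estimates $P$ with expected total variation error at most $\epsilon_n+Cn^{-\beta/(2\beta+d-1)}$. The minimax error over $\mathcal P$ is at least $cn^{-\beta/(2\beta+d)}$ [7, Section 4.2]. So $\epsilon_n\ge c'n^{-\beta/(2\beta+d)}$ for large $n$. ∎

*Proof of Proposition 5.2.* Let $\mu,T,D$ refer to the noiseless observation $Hx$. Let $\eta'_P$ denote the posterior mean given $y'$, and put $V=\mu-\eta'_P$. As in (5),
$$\eta'_{\hat Q}-\eta'_P=\frac{\mathbb E_\gamma[D\Delta+V\,T\Delta\mid y']}{\mathbb E_\gamma[f_{\hat Q}\mid y']}.$$
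We have $\|V\|\le\|\mu\|+(B/b)\,\mathbb E_\gamma[\|x\|\mid y']$. Jensen's inequality gives $\mathbb E_\gamma e^{c\|V\|^2}\le C$.

Split at $\|V\|^2=C\log n$ and use $|T\Delta|\le B$. The excess risk is then at most
$$C\|D\Delta\|_\gamma^2+C(\log n)\|T\Delta\|_\gamma^2+C/n.$$
Average over $H$, and apply Lemma A.1 and (14). ∎

### C.2 Proof of Theorem 5.3

**Upper bound.** In this part, constants depend only on $m,s,A$.

*Step 1 (Reduction to scalar regression).* Let $L=\sqrt{2\log n}$. Let $\bar y\in[-L,L)^m$ be $y$ reduced modulo $2L$. For $g\sim\gamma$ independent of $H$, put $\zeta=\mathrm{clip}(g\cdot x/L)$, where clip is the projection onto $[-1,1]$. Given $(H,g)$, define
$$\psi^*(\bar y)=\mathbb E[\zeta\mid\bar y],\qquad\psi^\circ(y)=\mathbb E[\zeta\mid y].$$
Since $\psi^*$ is the best approximation of $\psi^\circ$ by a function of $\bar y$, we have $\mathbb E(\psi^*-\psi^\circ)^2\le4\,\mathbb P(y\ne\bar y)$. Also
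$$\mathbb E(L\psi^\circ-g\cdot\eta_P)^2\le\mathbb E(|g\cdot x|-L)_+^2.$$
Given $x$, the variable $g\cdot x$ and the coordinates of $Hx$ are Gaussian with variance at most one. So both bounds are at most $C/n$ on average over $(H,g)$.

Given estimators $\hat\psi_g$ of $\psi^*$, define $\hat\eta=\mathbb E_g[g\,L\hat\psi_g(\bar y)]$. By Bessel's inequality,
$$\|\hat\eta-\eta_P\|^2\le\mathbb E_g(L\hat\psi_g-g\cdot\eta_P)^2.$$
The excess risk is therefore at most $CL^2\big(\mathbb E(\hat\psi_g-\psi^*)^2+1/n\big)$.

*Step 2 (Approximation).* This step uses Kaufman's Fourier argument [18, 21]. Let $c_{0,k}$ and $c_{1,k}$, for $k\in\mathbb Z^m$, be the Fourier coefficients of the law of $\bar y$ and of the signed measure $\mathbb E[\zeta;\bar y\in\cdot\,]$. With $\xi=\pi k/L$ we have $H^\top\xi\sim\mathsf N(0,\|\xi\|^2I)$. Hence, for $j=0,1$ and $k\ne0$,
$$\mathbb E_H|c_{j,k}|^2\le\mathbb E\,e^{-\|\xi\|^2\|x-x'\|^2/2}\le C(L/\|k\|)^s.$$
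Since $s>m$, the two measures almost surely have $L^2$ densities $\rho_0,\rho_1$ with respect to the uniform law on the torus. Moreover, $\psi^*=\rho_1/\rho_0$.

Let $K=\lceil n^{2/(s+m)}\rceil$. Form real trigonometric polynomials $\tilde\rho_j$ by keeping the frequencies $\|k\|_\infty\le K$ and rounding the coefficients to a grid of mesh $n^{-2}$. The error $u=|\tilde\rho_0-\rho_0|+|\tilde\rho_1-\rho_1|$ satisfies
$$\mathbb E\int u\le CL^{s/2}K^{-(s-m)/2}+C/n.$$

Set $\psi=\mathrm{clip}(\tilde\rho_1/\tilde\rho_0)$, with $\psi=0$ where $\tilde\rho_0\le0$. Where $\tilde\rho_0\ge\rho_0/2>0$, we have $|\psi-\psi^*|\le2u/\rho_0$. Elsewhere $\rho_0\le2u$. In both cases $\rho_0(\psi-\psi^*)^2\le8u$.

*Step 3 (Estimation).* All such $\psi$ lie in a fixed finite class $\mathcal G$ with $\log|\mathcal G|\le CK^m\log n$. Let $\hat\psi_g$ be the least squares fit over $\mathcal G$ to the pairs $(\bar y_i,\zeta_i)$, which are computed from the training sample. For responses and functions bounded by one, [11, Theorem 7.1] gives
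$$\mathbb E(\hat\psi_g-\psi^*)^2\le2\min_{\psi\in\mathcal G}\mathbb E(\psi-\psi^*)^2+C\,\frac{1+\log|\mathcal G|}n.$$
Averaged over $(H,g)$, this is at most $C(L^{s/2}+\log n)\,n^{-(s-m)/(s+m)}$. Step 1 completes the upper bound.

**Lower bound.** In this part, constants depend only on $d$ and $s$.

*Step 1 (A random prior).* Let $U_\pm$ be the uniform laws on the balls of radius $1/8$ centered at $\pm e_1/2$. For a small constant $\epsilon\le1/8$, put
$$a=\tfrac12n^{-(s-m)_+/(s+m)},\qquad N=\lceil2an\rceil,\qquad r=\epsilon N^{-1/m}.$$
Draw centers $c_1,\dots,c_N$ independently from $U_+$, and define
$$P=(1-a)U_-+\frac aN\sum_{j=1}^N\mathrm{Unif}(c_j+\mathbb B_r).$$
We call the last $N$ components bumps. Since $s<d$, averaging over the centers gives
$$\mathbb E\|x-x'\|^{-s}\le C+Ca^2N^{-1}r^{-s}\le C\epsilon^{-s}.$$
By Markov's inequality, with probability at least $3/4$ over the centers, this moment is at most $A_0:=4C\epsilon^{-s}$ under $P$. In that case $P\in\mathcal C(s,A)$ for every $A\ge A_0$.

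*Step 2 (Unseen bumps).* Restrict to matrices $H$ within operator norm distance $1/10$ of $[I_m\ 0]$. This event has probability at least $c$. On it, the image of the support of $U_-$ is disjoint from the images of all bumps.

Let $\mathcal U$ be the event that the test point comes from a bump that produced no training point. It depends only on the mixture labels, so it is independent of the centers. Its probability is $a(1-a/N)^n\ge a/2$.

Given $\mathcal U$ and the training data, the test point has a bounded density on the unit ball. Any solver is constant along lines parallel to $\ker H$. Integrating along these lines gives, for every $\tau>0$,
$$\mathbb P(\|\hat\eta-x\|\le\tau\mid\mathcal U)\le C\tau.$$

*Step 3 (The true prior locates the bump).* Each $Hc_j$ has a bounded density on $\mathbb R^m$. So the image of the test point's bump meets the image of another bump with probability at most $CNr^m=C\epsilon^m$. Otherwise the posterior under $P$ is supported on that bump, and $\|\eta_P-x\|\le2r\le2\epsilon$.

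Choose $\tau$ small, and then $\epsilon\le\tau/4$ small, so that $C\tau+C\epsilon^m\le1/4$. Given $\mathcal U$, with probability at least $1/2$ we then have both $P\in\mathcal C(s,A)$ and $\|\hat\eta-\eta_P\|\ge\tau/2$. Hence $R_n^s\ge c\,a\tau^2$, which is the claimed bound. ∎
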